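# KRYLOV MULTISPLITTING WITH OCCASIONALLY IDLE TASKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Krylov multisplitting (KMS) algorithm of Huang and O'Leary, $p$ tasks run a stationary iteration while an accumulation task minimizes the error over the span of their reports. We ask whether the $p$ tasks must wait for one another. We treat the block Jacobi multisplitting of symmetric positive definite systems whose iteration matrix has spectral radius at most $1-\delta$, with $\delta\le 1/4$, in exact arithmetic and without restarts. Suppose that $p\ge3$ and that each task is idle in each step independently, with fixed probabilities that are at most $1/20$ and not all zero. We prove that the worst-case number of steps needed to reach a root-mean-square relative energy error $\tau\le1/2$ has exact order
$$\frac{\log^2(1/\tau)}{\delta\,\log(1/(\tau\delta))},$$
with constants depending on the probabilities. At fixed accuracy, arbitrarily rare random idleness therefore raises the count from $O(\delta^{-1/2})$ to order $\delta^{-1}/\log(1/\delta)$. The lower bound holds for diagonally dominant M-matrices and for every rule that selects a vector from the span. The Krylov rate survives with two tasks, and with certain periodic patterns of idleness.

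**Key words.** multisplittings, Krylov subspaces, chaotic relaxation, stragglers, inexact Newton method, lower bounds.

## 1. Introduction

Each step of an inexact Newton method for convex minimization calls for an approximate solution of
$$Ad=b, \tag{1}$$
where $-b$ is the gradient and $A$ is the Hessian, which we assume to be symmetric positive definite. Huang and O'Leary [10, 11] obtain this solution from their KMS algorithm. In it, $p$ tasks carry out a multisplitting iteration [13], and an accumulation task finds the best combination of the vectors they report.

The multisplitting tasks do not wait for the accumulation task, but they do wait for each other in every step. It is tempting to remove this last synchronization. Many stationary iterations converge without it [6, 8]. Moreover, the accumulation task, unlike the conjugate gradient recurrence, relies on no algebraic relation among its vectors. This suggests the following question.

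**Problem.** If a late task is simply skipped, does the span of the reports still contain an approximation of Krylov quality?

We study the block Jacobi multisplitting used in the experiments of [11]. Let its iteration matrix have spectral radius at most $1-\delta$. For a fixed accuracy, the stationary iteration needs on the order of $\delta^{-1}$ steps in the worst case, and KMS needs $O(\delta^{-1/2})$. We show that with at least three tasks and any fixed small probability of idleness, the worst-case count has order $\delta^{-1}/\log(1/\delta)$. A single unreliable task is enough. No rounding or differencing error is involved, and knowledge of the schedule does not help the accumulation task.

Our model of idleness is the asynchronous Jacobi method without communication delays [18]. Rates for unaccelerated randomized asynchronous iterations are given in [1, 5]. Kalantzis, Xi, Horesh and Saad [12] analyze the expected iterates of Richardson and Chebyshev methods with stragglers. Acceleration under asynchrony is possible if the iteration itself carries momentum [9], and Bertrand and Massias [3] extrapolate coordinate sweeps taken in a fixed order.

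The closest work is that of Coleman and Sosonkina [7]. They found experimentally that Anderson acceleration, which is very effective for the synchronous Jacobi iteration, fails for the asynchronous one, and they attributed this to a deficiency of the subspace. Their method feeds extrapolated vectors back to the workers, so it is not the algorithm studied here. We know of no earlier lower bound showing that asynchrony removes Krylov approximations from the span of the reports.

The proof rests on the following observation. Krylov acceleration uses exponentially large coefficients whose effects cancel, and the same coefficients multiply all unknowns of a task. We construct small subsystems that record the recent history of the schedule. A random history does not repeat, and these subsystems then prevent the cancellation. The link between coefficient size and acceleration is familiar from Scieur, d'Aspremont and Bach [15, 16] and from Barré, Taylor and d'Aspremont [2], who restrict the coefficients in order to control perturbations. Here the restriction has to be proved.

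In §2 we define the algorithm. Section 3 shows that a logarithmic speedup is always available, and §4 proves the matching lower bound. Section 5 gives examples in which the Krylov rate is kept.

## 2. A Variant of KMS without Waiting

Partition the unknowns into $p$ blocks. Let $M$ be the block diagonal part of $A$, and let $D_l$ be the diagonal zero-one matrix that selects block $l$. Put $B=I-M^{-1}A$ and $d^*=A^{-1}b\neq0$. Throughout we assume
$$\rho(B)\le1-\delta,\qquad 0<\delta\le 1/4. \tag{2}$$
A *schedule* is a sequence of sets $S_1,S_2,\ldots\subseteq\{1,\dots,p\}$. Task $l$ *works* in step $t$ if $l\in S_t$, and is *idle* otherwise.

**The KMS Algorithm without Waiting**

> *Multisplitting task $l$*, starting from $z^0=0$:
> For $t=1,2,\dots$
> &emsp;If $l\in S_t$, compute $D_lz^t=D_l(Bz^{t-1}+M^{-1}b)$ and report it to all tasks.
> &emsp;Otherwise the old block remains in use: $D_lz^t=D_lz^{t-1}$.
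>
> *Accumulation task:*
> After step $k$, select $d$ from $\mathcal V_k=\operatorname{span}\{D_lz^t:\ 1\le l\le p,\ 1\le t\le k\}$.

The accumulation task may thus use different coefficients for different blocks. The conjugate gradient variant of KMS minimizes the energy error, and so attains
$$E_k=\min_{d\in\mathcal V_k}\frac{\|d^*-d\|_A}{\|d^*\|_A}.$$
A lower bound on $E_k$ applies to every other variant as well.

In a *random schedule*, task $l$ is idle in each step with probability $q_l<1$, independently over tasks and steps. Our bounds are expressed through
$$\lambda=\log(1/\delta),\qquad \Psi(k)=k\delta+\sqrt{k\delta\lambda}.$$

We record two standard facts. First, $Q_l=D_lM^{-1}A$ is an orthogonal projection in the $A$-inner product, $\sum_lQ_l=I-B$, and the errors $e^t=d^*-z^t$ satisfy
$$e^t=\Big(I-\sum_{l\in S_t}Q_l\Big)e^{t-1}. \tag{3}$$

Second, write $\|P\|_1$ for the sum of the moduli of the coefficients of a polynomial $P$. For $u>0$ let $W(y)=T_m(e^uy)/T_m(e^u)$, where $T_m$ is the Chebyshev polynomial. Then
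$$W(1)=1,\qquad \max_{-e^{-u}\le y\le e^{-u}}|W(y)|\le2e^{-m\sqrt{2u}},\qquad \|W\|_1\le e^m. \tag{4}$$
The middle bound follows from $\cosh\sqrt{2u}\le e^u$. The last follows from $\|T_m\|_1\le(1+\sqrt2)^m$ and from $T_m(v)\ge v^m$ for $v\ge1$. If no task is ever idle, (4) gives the Krylov rate $E_k\le2e^{-k\sqrt{2\delta}}$.

## 3. Convergence under a Random Schedule

**THEOREM 3.1. Attainable Rate.** *Let the schedule be random, with $q=\max_l q_l<1$. There are constants $C,c>0$, depending only on $q$, such that every system satisfying (2) has*
$$\mathbb E\,E_k^2\le Ce^{-c\Psi(k)},\qquad k\ge1.$$

*Proof.* All norms and operator inequalities refer to the $A$-inner product, and we take $\|d^*\|=1$. Put
$$X=\sum_l(1-q_l)Q_l,\qquad U=\sum_lq_l(1-q_l)Q_l,\qquad \delta'=(1-q)\delta.$$
The spectrum of $X$ lies in $[\delta',2-\delta']$. By (3),
$$e^t=(I-X)e^{t-1}+\xi^t,\qquad \xi^t=\sum_l(\mathbf 1_{l\notin S_t}-q_l)Q_le^{t-1}.$$
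Given the past, $\xi^t$ has mean zero and mean squared norm $\langle Ue^{t-1},e^{t-1}\rangle$.

We have $U\preceq qX$ and $U\preceq\sum_lq_lQ_l\preceq2I-X$. Splitting a vector as $e=\frac12Xe+\frac12(2I-X)e$ gives
$$\|U^{1/2}e\|\le\tfrac12\langle X^2(2I-X)e,e\rangle^{1/2}+\tfrac{\sqrt q}2\langle X(2I-X)^2e,e\rangle^{1/2}.$$
By the Cauchy–Schwarz inequality, $U\preceq\frac{1+q}2X(2I-X)$.

The expected decrease of $\|e\|^2$ in one step is $\langle(X(2I-X)-U)e,e\rangle$. It is therefore at least $\frac{1-q}2\langle X(2I-X)e,e\rangle$, and it follows that
$$\mathbb E\|e^k\|^2\le e^{-(1-q)\delta'k/2},\qquad \sum_{t\ge0}\mathbb E\langle Ue^t,e^t\rangle\le\frac2{1-q}. \tag{5}$$

Now fix a real polynomial $P(x)=\sum_{t=0}^kc_tx^t$ with $P(1)=1$, and put $P_s(x)=\sum_{t\ge s}c_tx^{t-s}$. The vector $d=\sum_t c_tz^t\in\mathcal V_k$ has error
$$d^*-d=P(I-X)e^0+\sum_{s=1}^kP_s(I-X)\xi^s.$$
The terms on the right are orthogonal in mean square, as are the $p$ terms making up each $P_s(I-X)\xi^s$. Since $Q_l\preceq X/(1-q)$,
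$$\|P_s(I-X)Q_l\|^2=\|P_s(I-X)Q_lP_s(I-X)\|\le\frac{1}{1-q}\max_{-1\le x\le1}(1-x)P_s(x)^2.$$
Together with (5), this yields
$$\mathbb E\,E_k^2\le\|P(I-X)\|^2+\frac2{(1-q)^2}\max_s\max_{-1\le x\le1}(1-x)P_s(x)^2.$$

For $m<k$, set $h=\lfloor k/(m+1)\rfloor$, take $W$ from (4) with $u=\delta'h$, and choose
$$P(x)=W(x^h)\,\frac{1+x+\dots+x^{h-1}}h.$$
The coefficients of $P$ are constant on runs of length $h$. Hence $|P_s(x)|\le e^m$ and $|(1-x)P_s(x)|\le2e^m/h$ on $[-1,1]$, so that
$$\mathbb E\,E_k^2\le4e^{-2m\sqrt{2\delta'h}}+\frac{4e^{2m}}{(1-q)^2h}. \tag{6}$$

If $k\delta\ge\lambda$, then $\Psi\le2k\delta$ and the theorem follows from (5). Otherwise $\Psi\le2\sqrt{k\delta\lambda}\le2\lambda$. If in addition $\lambda<4$ or $k\delta\lambda<1$, then $\Psi\le8$ and the bound $E_k\le1$ suffices.

In the remaining case take $m=\lfloor\lambda/4\rfloor$. Then $k\ge e^\lambda/\lambda\ge\lambda$, $m\ge\lambda/8$, and $h\ge k/\lambda\ge e^\lambda/\lambda^2$. The first term of (6) is at most $4e^{-\sqrt{1-q}\,\Psi/8}$. In the second term, $e^{2m}/h\le\lambda^2e^{-\lambda/2}\le Ce^{-\Psi/8}$. ∎

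## 4. A Limit on the Acceleration

In this section $C$ denotes absolute constants, not always the same. A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries.

**THEOREM 4.1. Lower Bound.** *Let $p\ge3$, $k\ge1$ and $0<\delta\le1/4$. Let the schedule be random, with $q_1,q_2,q_3\le1/20$ and $q_3>0$. There is a system satisfying (2), with a strictly diagonally dominant Stieltjes matrix and depending only on $p,k,\delta,q_3$, such that with probability at least $1-\delta$*
$$E_k\ge\exp\big(-Cq_3^{-3/2}\,\Psi(k)\big).$$

The system is fixed before the schedule is drawn, and $q_1=q_2=0$ is allowed. For the proof we put
$$K=q_3^{-3}(k\delta+\lambda),$$
and note that $\log(k/\delta)\le k\delta+2\lambda$.

### 4.1. Expansion in Walks

For a time $t\ge0$ and a task $l$, let $t\cdot l$ be the first step after $t$ in which $l$ works. For a word $w=l_1\cdots l_r$, define $t\cdot w$ by applying the letters from left to right. The map $t\mapsto t\cdot w$ is nondecreasing, and $t\cdot w\ge t+r$.

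All our systems have $M=I$ and $\|B\|_\infty\le1-\delta$. A *walk* is a sequence of unknowns $i_0,\dots,i_r$. Its weight is $b_{i_0}B_{i_1i_0}\cdots B_{i_ri_{r-1}}$, and its word $w$ lists the tasks that own $i_0,\dots,i_r$.

The component $z_i^t$ is the total weight of the walks that end at $i$ and satisfy $0\cdot w\le t$. This follows by induction on $t$: the condition $0\cdot wl\le t$ is equivalent to $0\cdot w\le t-1$ when $l\in S_t$, and to $0\cdot wl\le t-1$ when $l\notin S_t$.

Any $d\in\mathcal V_k$ satisfies
$$D_1d=\sum_{t=1}^k(1-\phi(t))\,D_1(z^t-z^{t-1})$$
for some real numbers $\phi(t)$. We set $\phi(t)=1$ for $t>k$, and call any such function a *profile*. For every unknown $i$ of task 1,
$$(d^*-d)_i=\sum_{\text{walks ending at }i}\phi(0\cdot w)\times\text{weight}. \tag{7}$$

Let $\mathcal W$ be the set of words made from the pairs $21$ and $31$, including the empty word. Define
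$$\alpha_0=0\cdot1,\qquad \alpha_{j+1}=\alpha_j\cdot21,$$
so that $\alpha_j\ge2j+1$. The times $\alpha_0\cdot v$ with $v\in\mathcal W$ are called *arrival times*. For a profile $\phi$ put
$$\Phi=\max_{v\in\mathcal W}|\phi(\alpha_0\cdot v)|,\qquad \Lambda_a(v)=\sum_{i\ge0}a^{2i}\phi(\alpha_i\cdot v)\quad(0\le a<1).$$
In §4.2 we bound $\Phi$ by the sums $\Lambda_a(v)$ over short words. In §4.3 we bound these sums by errors in explicit subsystems.

### 4.2. Isolating a Single Step

A step is *full* if tasks 1, 2 and 3 all work in it. *Segment $j$* is the record of these three tasks during steps $\alpha_j+1,\dots,\alpha_{j+1}$. The $\alpha_j$ are stopping times, so the segments are independent and identically distributed. Each has at least two steps.

A segment is *regular* if it consists of two full steps. The probability that it is irregular is
$$\theta\le1-0.95^6<0.265.$$
We use two special patterns.

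- The index $j$ is a *mark* if segments $j-1$ and $j+1$ are regular, and segment $j$ has two steps, in both of which tasks 1 and 2 work and task 3 is idle. Then $\alpha_j\cdot21=\alpha_{j+1}$ and $\alpha_j\cdot31=\alpha_{j+2}$.
- The index $j$ is a *fork* if segment $j+1$ is regular, and segment $j$ differs from a regular one only in that task 3 is idle in its first step. Then $\alpha_j\cdot21=\alpha_j+2$ and $\alpha_j\cdot31=\alpha_j+3$.

Let $j_1<\dots<j_n$ be consecutive marks, and put $m_s=j_{s+1}-j_s-1\ge1$. For $\sigma\in\{2,3\}^n$ define
$$v_\sigma=(\sigma_11)(21)^{m_1}(\sigma_21)(21)^{m_2}\cdots(\sigma_n1),\qquad \operatorname{sgn}\sigma=(-1)^{\#\{s:\ \sigma_s=3\}}.$$
Starting from $\alpha_i$, let $y_s$ be the time reached just before the pair $\sigma_s1$ is applied. We say that $(i,\sigma)$ *survives* if $y_s\cdot21\ne y_s\cdot31$ for every $s$.

If $(i,\sigma)$ does not survive, change $\sigma_s$ at the first $s$ where equality holds. This is an involution that reverses the sign and preserves $\alpha_i\cdot v_\sigma$. Thus, for any function $g$, only survivors contribute to $\sum_\sigma\operatorname{sgn}\sigma\;g(\alpha_i\cdot v_\sigma)$.

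Consider $i=j_1$. If the first 3 in $\sigma$ is at a position $s<n$, then $y_{s+1}=\alpha_{j_{s+1}+1}$. The next two steps are full, so $(j_1,\sigma)$ does not survive. The two remaining choices of $\sigma$ give
$$\sum_\sigma\operatorname{sgn}\sigma\;g(\alpha_{j_1}\cdot v_\sigma)=g(\alpha_{j_n+1})-g(\alpha_{j_n+2}). \tag{8}$$
The next lemma disposes of the other starting points.

**LEMMA 4.2. Extinction.** *With probability at least $1-2k^2(0.9)^{n-1}$, for every choice of $n$ consecutive marks in $[1,k]$, no pair $(i,\sigma)$ with $0\le i\le k$ and $i\ne j_1$ survives.*

*Proof.* Suppose that $(i,\sigma)$ survives. The neighbors of a mark are regular, so monotonicity and induction on $s$ give
$$y_s\ge\alpha_{j_s+1}\ \text{ if } i>j_1,\qquad y_s\le\alpha_{j_s-1}\ \text{ if } i<j_1. \tag{9}$$

At least one of the steps $y_s+1$ and $y_s+2$ is not full. Let $w_s$ be the index of a segment containing such a step; in particular $w_1=i$. Segment $w_s$ is irregular. Let $w_s+\nu_s$ be the index of the first regular segment after it.

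Since $y_s+2>\alpha_{w_s}$ and $y_s\le\alpha_{w_s+\nu_s}$,
$$\alpha_{w_s}\le y_s\cdot\sigma_s1\le\alpha_{w_s+\nu_s+1}.$$
Applying $(21)^{m_s}$, and recalling that segments have at least two steps, we obtain
$$w_s+m_s\le w_{s+1}\le w_s+\nu_s+1+m_s.$$
The offsets $x_s=w_s-j_s$ therefore have increments $\Delta_s=x_{s+1}-x_s$ with $-1\le\Delta_s\le\nu_s$. Consequently all segments with the indices
$$j_s+x,\qquad x_s\le x<x_s+\max(1,\Delta_s),\qquad 1\le s<n, \tag{10}$$
are irregular.

The indices (10), listed by $s$ and then by $x$, increase strictly, because $j_{s+1}-j_s\ge2$ and $\Delta_s\ge-1$. By (9) and the regularity of segments $j_s\pm1$, every $x$ in (10) is at least $2$ when $i>j_1$, and at most $-2$ when $i<j_1$.

*The case $i>j_1$.* Fix an integer $u\in[1,k]$ and a sequence $x_1,\dots,x_n$ with the properties just found. Let $j_1,\dots,j_n$ be the first $n$ marks that are at least $u$. Reveal the segments in increasing order. Whether $j_s=j$ is known once segment $j+1$ has been revealed. As $x\ge2$, each index in (10) is selected before its segment is revealed. The probability that all these segments are irregular is therefore
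$$\prod_{s<n}\theta^{\max(1,\Delta_s)}.$$

*The case $i<j_1$.* Extend the sequence of segments to negative indices by independent copies. Let $j_1,\dots,j_n$ be the last $n$ marks that are at most $u$, and reveal the segments in decreasing order, beginning with segment $u+1$. Whether $j_s=j$ is known once segment $j-1$ has been revealed. As $x\le-2$, we get the same probability.

In each case there are at most $k$ values of $u$ and $k$ values of $x_1$. Summing over each increment contributes the factor
$$\sum_{\Delta\ge-1}\theta^{\max(1,\Delta)}=3\theta+\frac{\theta^2}{1-\theta}<0.9.$$
A union bound completes the proof. ∎

**LEMMA 4.3. Recovery from Short Words.** *There are an integer $R\le Cq_3^{-3}\log(k/\delta)$, a number $1\le\Gamma\le e^{CK}$, and an event $\mathcal G$ of probability at least $1-\delta$, such that on $\mathcal G$ every profile satisfies*
$$\Phi\le1+\Gamma\Lambda.$$
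*Here $\Lambda$ is the maximum of $|\Lambda_a(v)|$ over $a\in\{0,1-2\delta\}$ and words $v\in\mathcal W$ with at most $R$ letters. The numbers $R$ and $\Gamma$ depend only on $k,\delta,q_3$.*

*Proof.* Let $n$ be the least integer with $2k^2(0.9)^{n-1}\le\delta/2$. Then $n\le C\log(k/\delta)$.

Whatever happened up to a time $t$, one or two full steps lead to one of the times $\alpha_j$. The next ten steps can then supply a mark and a fork, together with their regular neighbors. So any twelve consecutive steps contain both patterns with conditional probability at least $0.95^{33}q_3^3$.

By the Chernoff bound there is an integer $L\le Cq_3^{-3}\log(k/\delta)$ with the following property. With probability at least $1-\delta/2$, every run of $L$ consecutive steps in $[1,k]$ contains $n$ marks and a fork, with their regular neighbors. Let $\mathcal G$ be the intersection of this event with that of Lemma 4.2. Set
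$$R=3L,\qquad a=1-2\delta,\qquad \Gamma=k2^na^{-k}.$$
Since $a^{-k}\le e^{3k\delta}$, we have $\Gamma\le e^{CK}$.

Let $t\le k$ be an arrival time. We claim that $t=\alpha_j\cdot v$ for some $j$ and some $v\in\mathcal W$ with at most $L$ letters. For $t\le L$, take $j=0$.

For $t>L$, choose a fork $j$ within the $L$ steps ending at $t$. Follow a word that leads from $\alpha_0$ to $t$, one pair at a time. Steps $\alpha_j+2$ and $\alpha_j+3$ are full, so the first time reached beyond $\alpha_j+1$ is one of these two. It thus equals $\alpha_j\cdot21$ or $\alpha_j\cdot31$. Hence $t=\alpha_j\cdot v$, and $v$ has at most $t-\alpha_j\le L$ letters.

Next we show that for this $v$, and every $i$ with $\alpha_i\le k$,
$$|\phi(\alpha_i\cdot v)-\phi(\alpha_{i+1}\cdot v)|\le2^na^{-k}\Lambda. \tag{11}$$
If $\alpha_i\le L$, the two values are $\Lambda_0((21)^iv)$ and $\Lambda_0((21)^{i+1}v)$, and both words have at most $R$ letters.

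If $\alpha_i>L$, take $n$ consecutive marks within the $L$ steps ending at $\alpha_i$, and put $v'=(21)^{i-j_n-1}v$. The words $v_\sigma v'$ have at most $2(i-j_1)+L\le R$ letters. Consider the signed sum of the series $\Lambda_a(v_\sigma v')$. The terms of index greater than $k$ cancel because $\phi=1$ there. By Lemma 4.2, so do all other terms except those of index $j_1$. Then (8) gives
$$\sum_\sigma\operatorname{sgn}\sigma\;\Lambda_a(v_\sigma v')=a^{2j_1}\big(\phi(\alpha_i\cdot v)-\phi(\alpha_{i+1}\cdot v)\big).$$
As $2j_1\le k$, this proves (11).

Finally, sum (11) from $i=j$ to the last $i$ with $\alpha_i\le k$. There are at most $k$ terms and the final value of $\phi$ is 1, so $|\phi(t)-1|\le\Gamma\Lambda$. ∎

### 4.3. Subsystems That Record the Schedule

Let $a\in\{0,1-2\delta\}$, let $v\in\mathcal W$ have $r\le R$ letters, and let $0<\gamma\le1/4$. The *probe* $(a,v,\gamma)$ is a system $A=I-B$ with unknowns $-1,0,1,\dots,r$.

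Unknown $-1$ belongs to task 2 and unknown $0$ to task 1. Unknown $i\ge1$ belongs to the task named by the $i$th letter of $v$. The matrix $B$ is symmetric and tridiagonal, with zero diagonal and
$$B_{-1,0}=a,\qquad B_{0,1}=\delta\gamma,\qquad B_{i,i+1}=\gamma\quad(1\le i<r).$$
When $r=0$, only the first of these entries is present. The right-hand side is 1 at unknown 0 and zero elsewhere.

Neighboring unknowns belong to different tasks, so $M=I$. Also $\|B\|_\infty\le1-\delta$, and unknown $r$ belongs to task 1. The *reading* of the probe, for a given profile, is the error (7) at unknown $r$.

**LEMMA 4.4. Small Readings Force Small Coefficients.** *There is a list of $J\le e^{CK}$ probes, depending only on $k,\delta,q_3$, such that on $\mathcal G$ every profile satisfies*
$$\Phi\le e^{CK}(1+\eta),$$
*where $\eta$ is the largest modulus of a reading.*

*Proof.* Fix $a$, $v$ and the profile, and let $\gamma$ vary in the complex disk $|\gamma|\le1/4$. The bound $\|B\|_\infty\le1-\delta$ persists there. For every walk from $0$ to $r$ along the path, $0\cdot w$ is an arrival time. So the reading is analytic in $\gamma$ and is bounded by $\Phi/\delta$.

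Each such walk contributes at least $r$ factors $\gamma$. The reading is therefore $\gamma^r\psi(\gamma)$, where $|\psi|\le4^r\Phi/\delta$ by the maximum principle. The walks with exactly $r$ factors oscillate between $0$ and $-1$ and then go straight to $r$. Hence $|\psi(0)|\ge\delta|\Lambda_a(v)|$.

Interpolate $\psi$ at the $m$ points
$$\gamma_i=\frac{m+i}{32m}\in\Big[\frac1{32},\frac1{16}\Big),\qquad 0\le i<m.$$
The moduli of the Lagrange weights at $0$ sum to at most
$$\sum_{i=0}^{m-1}\frac{(2m)^{m-1}}{i!\,(m-1-i)!}=\frac{(4m)^{m-1}}{(m-1)!}\le11^m.$$
Cauchy's estimate gives $|\psi^{(m)}|/m!\le8^m4^r\Phi/\delta$ on $[0,1/16]$. The interpolation remainder at $0$ is thus at most $2^{-m}4^r\Phi/\delta$.

Let the list consist of all probes $(a,v,\gamma_i)$. Then $|\psi(\gamma_i)|\le32^R\eta$, and so
$$\Lambda\le\delta^{-1}11^m32^R\eta+\delta^{-2}2^{-m}4^R\Phi.$$
Choose the least $m$ with $2^m\ge2\Gamma4^R\delta^{-2}$. Then $m\le CK$ and $J\le2^{R+1}m\le e^{CK}$. Lemma 4.3 gives
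$$\Phi\le1+\Gamma\delta^{-1}11^m32^R\eta+\Phi/2,$$
and the result follows because $\Phi$ is finite. ∎

### 4.4. Completion of the Proof

We need an estimate of a classical type for polynomials with bounded coefficients; compare [4].

**LEMMA 4.5.** *Let $P$ have degree at most $k$, with $P(1)=1$ and $\|P\|_1\le e^N$. Then*
$$\max_{0\le x\le(1-\delta)^2}|P(x)|\ge\exp\big(-44k\delta-9\sqrt{k\delta N}\big).$$

*Proof.* Write the maximum as $e^{-u}$; we may assume $u>0$. Put $s_0=-2\log(1-\delta)\le3\delta$ and $r=8s_0+N/k$. Consider $P(e^{-s})$ in the disk $|s-s_0|<r$, slit along $[s_0,s_0+r)$. Its modulus is at most $e^{-u}$ on the slit, and at most $e^{N+kr}\le e^{2kr}$ on the circle.

The map $s\mapsto\sqrt{(s_0-s)/r}$ takes this domain to a half disk. It shows that the harmonic measure of the circle at $s=0$ is
$$\omega=\frac4\pi\arctan\sqrt{s_0/r}\le\frac4\pi\sqrt{s_0/r}<\frac12.$$
The two-constants theorem [14] bounds the logarithm of the modulus by the average of the two boundary bounds with respect to harmonic measure. Thus $0\le-(1-\omega)u+2\omega kr$, and
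$$u\le\frac{16}\pi k\sqrt{s_0r}\le\frac{16}\pi\sqrt{72k^2\delta^2+3k\delta N}\le44k\delta+9\sqrt{k\delta N}.\qquad∎$$

*Proof of Theorem 4.1.* Let $\mu$ be a finitely supported probability measure on $[0,(1-\delta)^2]$, to be chosen below. Our system is the direct sum of three parts.

1. For each atom $x$ of $\mu$, with mass $\mu_x$, take the matrix $\begin{pmatrix}1&-\sqrt x\\-\sqrt x&1\end{pmatrix}$ and the right-hand side $(\sqrt{\mu_x(1-x)},\,0)^T$. The two unknowns belong to tasks 1 and 2.
2. Take the $J$ probes of Lemma 4.4, with their right-hand sides multiplied by $\beta=\delta/\sqrt J$.
3. Give each task $l>3$ one uncoupled unknown, with diagonal entry 1 and right-hand side zero.

The matrix is a Stieltjes matrix with $M=I$ and $\|B\|_\infty\le1-\delta$, so its eigenvalues are at least $\delta$. The first part contributes $1$ to $\|d^*\|_A^2$, and the second contributes at most $J\beta^2/\delta=\delta$.

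Suppose that $\mathcal G$ occurs. Let $d$ attain $E_k$, and let $\phi$ be a profile for $d$. Since $0\in\mathcal V_k$,
$$\delta\beta^2\eta^2\le\|d^*-d\|_A^2\le1+\delta.$$
Lemma 4.4 now gives $\Phi\le e^{CK}$, with a constant that does not depend on $\mu$. Define
$$P(x)=(1-x)\sum_{j\ge0}\phi(\alpha_j)x^j.$$
Because $\phi(\alpha_j)=1$ for $j\ge k/2$, this is a polynomial of degree at most $k$ with $P(1)=1$. Moreover $\|P\|_1\le2(k+1)\Phi\le e^{N}$, where $N=CK$.

By (7), the error in the first unknown of the block for $x$ is $\sqrt{\mu_x/(1-x)}\,P(x)$. Since $e_1^2-2\sqrt x\,e_1e_2+e_2^2\ge(1-x)e_1^2$, it follows that
$$E_k^2\ge\frac1{1+\delta}\int P^2\,d\mu. \tag{12}$$

It remains to choose $\mu$. The real polynomials of degree at most $k$ with $P(1)=1$ and $\|P\|_1\le e^N$ form a compact convex set $\mathcal P$, which does not depend on the schedule. The integral $\int P^2d\mu$ is continuous and convex in $P$, and weakly continuous and linear in $\mu$. By the minimax theorem [17] and Lemma 4.5, some probability measure $\mu$ satisfies
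$$\min_{P\in\mathcal P}\int P^2d\mu=\min_{P\in\mathcal P}\ \max_{0\le x\le(1-\delta)^2}P(x)^2\ge\exp\big(-88k\delta-18\sqrt{k\delta N}\big).$$
Only the moments of $\mu$ up to order $2k$ matter. By Carathéodory's theorem, $\mu$ can therefore be taken to have at most $2k+1$ atoms.

Finally, $\sqrt{k\delta K}\le q_3^{-3/2}\Psi(k)$ and $1+\delta\le e^{k\delta}$. Substitution in (12) proves the theorem. ∎

An inexact Newton method tests the relative residual rather than the energy error. Theorem 4.1 also holds for
$$\min_{d\in\mathcal V_k}\frac{\|b-Ad\|_2}{\|b\|_2},$$
with an extra factor $2^{-1/2}$ on the right. To see this, use the right-hand sides $(\sqrt{\mu_x},0)^T$ in the first part. Then $\|b\|_2^2=1+\delta^2$, and the minimizer has $\delta\beta\eta\le\sqrt2$, so again $\Phi\le e^{CK}$. The residual $(r_1,r_2)$ in the block for $x$ satisfies $r_1+\sqrt x\,r_2=\sqrt{\mu_x}P(x)$. Hence $r_1^2+r_2^2\ge\mu_xP(x)^2/2$, and the rest of the proof is unchanged.

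**COROLLARY 4.6. Worst-Case Step Count.** *Let $p\ge3$, $0<\delta\le1/4$ and $0<\tau\le1/2$. Let the schedule be random, with $0<q=\max_lq_l\le1/20$. Let $k^*$ be the least $k$ such that $\mathbb E\,E_k^2\le\tau^2$ for all systems satisfying (2). Then $k^*$ lies between two positive constant multiples of*
$$\frac{\log^2(1/\tau)}{\delta\,\log(1/(\tau\delta))},$$
*and the constants depend only on $q$.*

*Proof.* Number the tasks so that $q_3=q$, and put $u=\log(1/\tau)$. Theorem 4.1 shows that $\Psi(k)\ge c_1u$ is necessary, and Theorem 3.1 shows that $\Psi(k)\ge c_2u$ is sufficient, where $c_1,c_2>0$ depend only on $q$. The solution $y$ of $y+\sqrt{y\lambda}=u$ is within absolute constant factors of $u^2/(u+\lambda)$. ∎

## 5. Examples That Keep the Krylov Rate

The following consequences of (4) are elementary. They show that the lower bound needs both the third task and the irregularity of the schedule.

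**Example 1. Two tasks.** Let $p=2$. Suppose that steps $1,\dots,k$ can be divided into $N\ge1$ periods, in each of which both tasks work at least once. The schedule is otherwise arbitrary.

Let $\hat z^i$ denote the synchronous iterates. A new block depends only on the other block, so $D_lz^t=D_l\hat z^{n_l(t)}$ for certain counters $n_l(t)$. Whenever task $l$ works, $n_l(t)=n_{3-l}(t-1)+1$. The smaller counter thus increases in every period.

Tracing the last report backward, we find in $\mathcal V_k$ the vectors $D_{l_i}\hat z^i$, $1\le i\le N$, with $l_i$ alternating. The first of these vectors, and the sums of neighboring ones, are the iterates obtained by solving the two block equations in turn. Their errors include $Z^j(I-Q_{l_1})d^*$ for $2j+1\le N$, where
$$Z=(I-Q_{l_1})B(I-Q_{l_1})$$
is self-adjoint in the $A$-inner product and has norm at most $1-\delta$. By (4),
$$E_k\le2\exp\big(-\lfloor(N-1)/2\rfloor\sqrt{2\delta}\big).$$

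**Example 2. Periodic idleness.** Let $p$ be arbitrary and $h\ge1$. Suppose that all tasks work in every step, except that in the middle step of each period of length $2h+1$ only a fixed set $S$ works. The error operator of one period is
$$B^h\Big(I-\sum_{l\in S}Q_l\Big)B^h.$$
It is self-adjoint with norm at most $e^{-2h\delta}$, so
$$E_k\le2\exp\big(-2\lfloor k/(2h+1)\rfloor\sqrt{h\delta}\big).$$

For instance, a task that misses the middle step of every 21 costs only a constant factor. By Corollary 4.6, if $p\ge3$ and the same task misses each step independently with probability $1/21$, the worst-case count at fixed accuracy has order $\delta^{-1}/\log(1/\delta)$.

**Example 3. Waiting.** Keep the random idleness of §2, but let every task wait until all have finished the current iteration. An iteration then takes at most $1+\sum_lq_l/(1-q_l)$ steps on average, and the iterates are the synchronous ones. For fixed $p$ and fixed probabilities, accuracy $\tau\le1/2$ is reached in an expected $O(\delta^{-1/2}\log(1/\tau))$ steps.

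## 6. Conclusions

For the block Jacobi multisplitting under assumption (2), with no feedback from the accumulation task, we have shown the following.

1. With at least three tasks, and independent idleness with probabilities at most $1/20$ and not all zero, the worst-case step count is smaller than the stationary count $\delta^{-1}\log(1/\tau)$ by a factor of exact order $1+\log(1/\delta)/\log(1/\tau)$.
2. The loss lies in the subspace, so no choice among the conjugate gradient, Arnoldi and GMRES variants can repair it.
3. For fixed $p$, probabilities and accuracy as in item 1, waiting for late tasks is faster in the worst case than skipping them. The ratio is at least of order $\delta^{-1/2}/\log(1/\delta)$ as $\delta\to0$.

Several questions remain. The restriction to probabilities at most $1/20$ is needed for the union bound in Lemma 4.2, and we have not removed it. We have not found the sharp dependence on these probabilities as they tend to zero. Our hard systems are large and specially constructed, and we make no claim about a particular discretized elliptic problem. Finally, it would be useful to know how often the accumulation task must restart the other tasks in order to restore the Krylov rate.
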